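# Size-Free Statistical Properties of Robust Optimization on Networks under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) under distribution shifts contain a statistical error that grows with the dimension of the decision. For lot-sizing on a network of $N$ stores, the known bounds are vacuous unless the number $n$ of demand samples exceeds $N$. This paper determines the true worst-case order of that error. On every network of bounded degree, the error per store vanishes at a rate independent of $N$, for all demand distributions, shifts and hyperparameters. The sharp rate is $\Theta(1/\log n)$. It improves to $n^{-1/D+o(1)}$ on networks of dimension $D\ge3$, which is again sharp, and to $n^{-1/2}$ up to logarithms in the plane. Sparsity alone does not explain these guarantees. We construct sparse convex losses for which Empirical Risk Minimization (ERM) generalizes at a size-free rate, while DRO and RS retain a constant error per coordinate.

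**1. Research Problem** A decision computed from historical data is usually executed after the environment has changed. Let $\ell(x,z)$ be a loss, $\hat P_n$ the empirical distribution and $d_W$ the type-1 Wasserstein distance. DRO [Mohajerin Esfahani and Kuhn, 2018] hedges against the change by solving

$$\min_x\ \sup_{P\in B(\hat P_n,r)}\mathbb E_P[\ell(x,z)],\qquad B(Q,r):=\{P:d_W(P,Q)\le r\}. \tag{1}$$

RS [Long et al., 2023] fixes an acceptable cost $\tau$ and minimizes the fragility

$$k_\tau=\min\big\{k\ge0:\ \exists x\ \text{ with }\ \mathbb E_P[\ell(x,z)]-\tau\le k\,d_W(P,\hat P_n)\ \ \forall P\big\}. \tag{2}$$

Li et al. [2025, 2026] bounded the excess loss of both models in a shifted environment and used the bounds to compare them on network lot-sizing. Their statistical term, following Lee and Raginsky [2018], is an entropy integral divided by $\sqrt n$. This avoids the Wasserstein concentration rate in Li et al. [2024], but it still depends on the dimension. With $N$ stores, costs are of order $N$ and the entropy integral is of order $N^{3/2}$, so the error per store is $\sqrt{N/n}$. A retailer with more stores than demand records obtains no guarantee.

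Other analyses meet the same obstacle. Epstein and Ma [2024] obtain $\sqrt{N\log N/n}$ per unit of stock for inventory placement. The best general bound for convex ERM is $\tilde O(N/n+1/\sqrt n)$ [Carmon et al., 2024], and its dependence on $N$ is necessary for general convex losses [Feldman, 2016, Burla and Livni, 2026]. Size-free bounds are known under strong convexity or added regularization [Liu and Tong, 2024], and along the time axis of a single inventory [Xie et al., 2024]. These results do not cover (1) or (2) on a network.

We ask whether the sample size needed by the unmodified models must grow with the network. We show that it need not, and we identify how the shape of the network determines the rate.

**2. Key Methodology and Assumptions** We study the lot-sizing model in Li et al. [2025]. There is a set $V$ of $N$ stores. Stock $x$ and demand $z$ lie in $[0,2]^V$, where the cap $2$ only fixes the unit. The loss is

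$$\ell(x,z)=c^\top x+\min_{y,w\ge0}\Big\{\sum_{i,j}d_{ij}y_{ij}+l^\top w:\ x_i+w_i+\sum_jy_{ji}-\sum_jy_{ij}\ge z_i\ \ \forall i\Big\}. \tag{3}$$

The ground metric of $d_W$ is $\|\cdot\|_1$. The data are $n\ge2$ independent demand vectors from a source distribution $P^*$. Demands at different stores may be arbitrarily dependent.

**Assumption 1 (Regularity).**

- *(a)* ***Bounded costs.*** *$c_i,l_i\in[0,L]$ for all $i$.*
- *(b)* ***Shortest routes.*** *The costs $d_{ij}\ge0$ satisfy $d_{ii}=0$ and the triangle inequality. They need not be symmetric.*
- *(c)* ***Bounded degree.*** *The service graph, which joins $i\ne j$ when $\min(d_{ij},d_{ji})<L$, has degree at most $\Delta$, where $\Delta\ge1$.*

Faster rates require a notion of dimension.

**Assumption 2 (Dimension $D\ge2$).** *Every nonempty $U\subseteq V$ has a partition $U_0\cup U_1\cup U_2$ with $|U_0|\le\kappa|U|^{1-1/D}$, with $|U_1|,|U_2|\le\frac23|U|$, and with no service edge between $U_1$ and $U_2$.*

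Planar service graphs satisfy this with $D=2$ [Lipton and Tarjan, 1979]. Stores in $\mathbb R^D$ with Euclidean transport costs satisfy it under Assumption 1, with $\kappa$ depending only on $D$ and $\Delta$ [Miller et al., 1997].

Let $\tilde P$ be a target distribution, and let $J^*$ and $\tilde J$ be the optimal expected losses under $P^*$ and $\tilde P$. Define

$$\mathcal R_{\tilde P}(x):=\mathbb E_{\tilde P}[\ell(x,z)]-\tilde J,\qquad \Lambda_r:=\min_x\sup_{P\in B(P^*,r)}\mathbb E_P[\ell(x,z)]-J^*.$$

For RS take $\tau_\epsilon:=\hat J+\epsilon$, where $\hat J$ is the optimal empirical loss. The *statistical errors* $S_{\rm ERM}$, $S_{\rm DRO}(r)$ and $S_{\rm RS}(\epsilon)$ are the smallest numbers such that, for every $\tilde P$,

$$
\begin{aligned}
\mathcal R_{\tilde P}(\hat x_{\rm ERM})&\le[J^*-\tilde J]+L\,d_W(P^*,\tilde P)+S_{\rm ERM},\\
\mathcal R_{\tilde P}(\hat x_{\rm DRO})&\le[J^*-\tilde J]+\underbrace{L\,(d_W(P^*,\tilde P)-r)_+}_{\textit{Shift term}}+\underbrace{\Lambda_r}_{\textit{Regularization term}}+S_{\rm DRO}(r),\\
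\mathcal R_{\tilde P}(\hat x_{\rm RS})&\le[J^*-\tilde J]+\underbrace{k_{\tau_\epsilon}\,d_W(P^*,\tilde P)}_{\textit{Shift term}}+\underbrace{\epsilon}_{\textit{Satisficing term}}+S_{\rm RS}(\epsilon).
\end{aligned} \tag{4}
$$

The other terms are those of Li et al. [2025], except that $\Lambda_r$ is at most their regularization term. Our subject is the size of $S$.

As in Lee and Raginsky [2018], we work with the envelope

$$\phi_{x,k}(z):=\max_{z'}\{\ell(x,z')-k\|z'-z\|_1\},\qquad 0\le k\le L.$$

Let $\Phi(x,k)$ and $\hat\Phi(x,k)$ be its means under $P^*$ and $\hat P_n$, and put $\Gamma_n:=\sup_{x,k}|\Phi(x,k)-\hat\Phi(x,k)|$.

**Lemma 1.** *For all $r,\epsilon\ge0$ and all optimal solutions, each statistical error is at most $2\Gamma_n$.*

**3. Generalization Error Bounds** Write $S$ for any of the three statistical errors. The upper bounds below hold simultaneously over hyperparameters and optimal solutions. They therefore also cover hyperparameters calibrated from the data.

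**Theorem 1 (Upper bound on every network).** *Under Assumption 1 there is $C=C(L,\Delta)$ such that, with probability at least $1-\delta$,*

$$\frac SN\le C\left(\frac1{\log n}+\sqrt{\frac{\log(1/\delta)}n}\right). \tag{5}$$

No geometry is assumed, so the network may be an expander that cannot be cut into small pieces. The envelope is also a nonconcave maximization coupling all stores. The proof convexifies it by level sets, a device from Ishikawa [2003] and Bach [2019]. It then uses $T$ extragradient steps [Nemirovski, 2004] to approximate the envelope within $O(N/T)$ by terms that each see only a ball of radius $O(T)$. Local approximation of linear programs is familiar in distributed computing [Kuhn et al., 2006]. Here it is used only in the analysis, to bound the complexity of the loss class.

**Theorem 2 (Upper bound in dimension $D$).** *Under Assumptions 1 and 2 there is $C=C(L,\Delta,\kappa,D)$ such that, with probability at least $1-\delta$,*

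$$\frac SN\le C\left(e_{n,D}+\sqrt{\frac{\log(1/\delta)}n}\right),\qquad e_{n,D}:=\begin{cases}(\log n)^{3/2}/\sqrt n,&D=2,\\ (\log n/n)^{1/D},&D>2.\end{cases} \tag{6}$$

Both slow rates are attained by the solutions themselves, and no tuning removes them.

**Theorem 3 (Lower bounds).** *For all sufficiently large $n$ there are instances with $L=2$ and symmetric transport costs of the following two kinds.*

- *(a) The degree is at most $16$. In this case set $\theta_n:=c_0/\log n$, where $c_0>0$ is an absolute constant.*
- *(b) For fixed integer $D\ge3$ and $\gamma>0$, there are $N\le n^{1+\gamma}$ stores at points of $\mathbb Z^D$, with Euclidean transport costs. In this case set $\theta_n:=n^{-1/D-\gamma}$.*

*In each case, with probability at least $0.99$, every optimal solution satisfies*

$$S_{\rm ERM},\ S_{\rm DRO}(r),\ S_{\rm RS}(\epsilon)\ \ge\ \theta_nN\qquad\text{for all }r<N/2,\ \epsilon\le N/3. \tag{7}$$

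*On the same event, $\mathcal R_{P^*}(\hat x)\ge\theta_nN$ for every DRO solution at any radius and every RS solution with positive fragility.*

The optimizer is made to record the sample and store a codeword of that record, an idea from Burla and Livni [2026] that builds on Feldman [2016]. Those works design the loss freely. Here the loss is fixed by (3), so transshipment must perform both the encoding and the decoding. We achieve this with locally decodable codes [Katz and Trevisan, 2000], whose decoders are drawn on the network by the demand vector.

**4. Robustness without Flow Structure** One might expect Theorem 1 to hold for every sparse convex problem. Call a loss on $[0,1]^N\times[0,1]^N$ *$C$-sparse* if it is a sum of at most $CN$ terms with two properties:

- Each term is jointly convex, piecewise linear, $C$-Lipschitz and bounded by $C$ in absolute value.
- Each term involves at most $C$ coordinates, and each coordinate occurs in at most $C$ terms.

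Define the statistical errors by (4), with $L$ the Lipschitz constant of the loss in $z$. Applying uniform convergence to each term gives $\mathbb E S_{\rm ERM}/N=O(\sqrt{\log n/n})$ for all such losses. The robust models have no comparable guarantee.

**Theorem 4 (Robustness can restore the dependence on size).** *There are absolute constants $C,c_0>0$ with the following property. For every $n$ there are a $C$-sparse loss with $n\le N\le n^C$ and a source distribution such that, for every sample,*

$$S_{\rm ERM}\le1,\qquad S_{\rm DRO}(r)\ge c_0r-1,\qquad S_{\rm RS}(\epsilon)\ge c_0N\qquad\text{for all }r,\epsilon\le c_0N.$$

The worst-case shift can coordinate all coordinates at once, which turns a local loss into a global one. In lot-sizing, the level-set relaxation limits this effect.

**5. Application to Network Lot-sizing** Suppose demand shifts by $\theta$ per store, so that $d_W(P^*,\tilde P)=\theta N$. The terms in (4) that distinguish DRO from RS are then of order $\theta N$. Comparing them is informative once $S\ll\theta N$. The entropy bound requires $n\gg N/\theta^2$ for this. The worst-case requirements, uniformly in $N$, are as follows.

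| Service graph | Statistical error per store | Samples for error $\theta$ |
|---|---|---|
| Dimension $2$ | $n^{-1/2}$, up to logarithms | $\theta^{-2}$, up to logarithms |
| Integer dimension $D\ge3$ | $n^{-1/D+o(1)}$ | $\theta^{-D+o(1)}$ |
| Bounded degree | $\Theta(1/\log n)$ | $\exp(\Theta(1/\theta))$ |

The first row cannot be improved beyond logarithms. Indeed, $N$ unconnected stores with identical demands form a single newsvendor problem, which needs order $\theta^{-2}$ samples [Cheung and Simchi-Levi, 2019].

Three qualifications apply. First, the results concern exact solutions of (1) and (2), rather than the affine recourse approximations often used in computation. Second, the instances in Theorem 3 are worst-case constructions with strongly dependent demands. Third, the lower bounds are specific to these estimators. Stochastic subgradient descent on the convex function $kr+\Phi(x,k)$, with $k$ rescaled by $\sqrt N$, has expected error $O(N/\sqrt n)$ for $r\le2N$ on any network [Nemirovski et al., 2009]. Solving the empirical DRO model is thus nearly rate-optimal in the plane, polynomially wasteful from dimension three, and exponentially wasteful on general networks.

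## A Proofs of Main Results

### A.1 Proof of Lemma 1 and Two Auxiliary Lemmas

Linear programming duality gives

$$\ell(x,z)=c^\top x+\max_{\pi\in\Pi}\pi^\top(z-x),\qquad\Pi:=\{\pi:0\le\pi_i\le l_i,\ \pi_j-\pi_i\le d_{ij}\ \ \forall i,j\}. \tag{8}$$

Hence $\ell$ is $L$-Lipschitz in each argument for $\|\cdot\|_1$, and $\phi_{x,L}=\ell(x,\cdot)$. The envelope takes values in $[0,4LN]$. It is $L$-Lipschitz in $x$ and $2N$-Lipschitz in $k$.

For an $L$-Lipschitz loss on a compact set and any distribution $Q$, Wasserstein duality [Gao and Kleywegt, 2023, Long et al., 2023] states that

$$\sup_P\{\mathbb E_P\ell(x,z)-k\,d_W(P,Q)\}=\mathbb E_Q\phi_{x,k},\qquad\sup_{P\in B(Q,r)}\mathbb E_P\ell(x,z)=\min_{0\le k\le L}\{kr+\mathbb E_Q\phi_{x,k}\}. \tag{9}$$

*Proof of Lemma 1.* By mixing with $P^*$, every target lies within $(d_W(P^*,\tilde P)-r)_+$ of $B(P^*,r)$. Together with (9), this identifies the smallest constants in (4):

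$$S_{\rm DRO}(r)=\min_k\{kr+\Phi(\hat x_{\rm DRO},k)\}-J^*-\Lambda_r,\qquad S_{\rm RS}(\epsilon)=\Phi(\hat x_{\rm RS},k_{\tau_\epsilon})-J^*-\epsilon. \tag{10}$$

ERM is the case $r=0$. The empirical and population worst-case losses differ by at most $\Gamma_n$ at every $x$, so $S_{\rm DRO}(r)\le2\Gamma_n$. For RS, the pair $(\hat x_{\rm ERM},L)$ is feasible, so $k_{\tau_\epsilon}\le L$. Moreover $\hat\Phi(\hat x_{\rm RS},k_{\tau_\epsilon})\le\hat J+\epsilon\le J^*+\Gamma_n+\epsilon$, which gives $S_{\rm RS}(\epsilon)\le2\Gamma_n$. ∎

For $U\subseteq V$, let $\phi^U$ be the envelope of the subnetwork on $U$, with $\phi^\emptyset=0$. Let $E(U)$ be the set of ordered pairs in $U$ that are adjacent in the service graph. Put

$$h_i(t):=t(z_i-x_i)+(2-z_i)(t-k)_+ .$$

Then $h_i(0)=0$, and $h_i$ is $2$-Lipschitz because its slopes are $z_i-x_i$ and $2-x_i$.

**Lemma 2 (Exact penalty).**

$$\phi^U_{x,k}(z)=\sum_{i\in U}c_ix_i+\max_{\pi\in\prod_{i\in U}[0,l_i]}\Big\{\sum_{i\in U}h_i(\pi_i)-2\sum_{(i,j)\in E(U)}(\pi_j-\pi_i-d_{ij})_+\Big\}. \tag{11}$$

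*Proof.* Insert (8) into the envelope and maximize over each $z'_i$. The result is $\sum_{i\in U}c_ix_i$ plus the maximum of $\sum_ih_i(\pi_i)$ over feasible prices. Feasible prices pay no penalty, which proves "$\le$".

Conversely, given $\pi$ in the box, put $\pi'_j:=\min_{i\in U}(\pi_i+d_{ij})$. Then $0\le\pi'\le\pi$, and $\pi'$ is feasible by the triangle inequality. Since $d_{ij}\ge L$ for distinct nonadjacent stores,

$$\pi_j-\pi'_j\le\sum_{i:(i,j)\in E(U)}(\pi_j-\pi_i-d_{ij})_+ .$$

As each $h_j$ is $2$-Lipschitz, $\sum_jh_j(\pi'_j)$ is at least the penalized value of $\pi$. ∎

**Lemma 3 (Sums of local terms).** *Suppose $|\phi_{x,k}(z)-\sum_a\psi^a_{x,k}(z)|\le\beta$ for all $x,k,z$. Suppose also that $|\psi^a|\le b_a$ and that $\psi^a$ involves at most $m_a\ge1$ fixed coordinates of $x$. Then, with probability at least $1-\delta$,*

$$\Gamma_n\le2\beta+C\sum_ab_a\min\Big\{1,\sqrt{\frac{m_a\log n}n}\Big\}+CLN\Big(\frac1n+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

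*Proof.* Round $k$ and each $x_i$ to a uniform grid of $n+1$ points. This changes $\phi$ by at most $4LN/n$. On the grid, $\psi^a$ ranges over at most $(n+1)^{m_a+1}$ functions of $z$. By Hoeffding's maximal inequality, their largest deviation has expectation at most $Cb_a\sqrt{m_a\log n/n}$. It is also at most $2b_a$. Summing over $a$ bounds $\mathbb E\Gamma_n$. Finally, one observation changes $\Gamma_n$ by at most $4LN/n$, so McDiarmid's inequality applies. ∎

### A.2 Proof of Theorem 1

*Proof.* Fix $x,k,z$.

**Convexification.** Work in $L^2[0,L]$, extending functions by zero beyond $L$. Let $u_i$ range over nonincreasing functions with values in $[0,1]$ that vanish beyond $l_i$. For $(i,j)\in E(V)$, let $\mu_{ij}$ range over functions with values in $[0,2]$. These sets are closed and convex. Define

$$(Au)_{ij}(t):=u_j(t+d_{ij})-u_i(t),\qquad\mathcal L(u,\mu):=\sum_i\langle h_i',u_i\rangle-\langle\mu,Au\rangle,$$

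$$F(u):=\min_\mu\mathcal L(u,\mu)=\sum_i\langle h'_i,u_i\rangle-2\sum_{(i,j)\in E(V)}\int_0^L\big((Au)_{ij}(t)\big)_+dt .$$

If $u_i(t)=\mathbf 1[t<\pi_i]$ for all $i$, then $F(u)$ is the expression maximized in (11). For general $u$ and $\lambda\in(0,1)$, the level set $u^\lambda:=\mathbf 1[u>\lambda]$ has this form almost everywhere. For $a,b\in[0,1]$ we have

$$(a-b)_+=\int_0^1(\mathbf 1[a>\lambda]-\mathbf 1[b>\lambda])_+\,d\lambda,$$

so $F(u)=\int_0^1F(u^\lambda)\,d\lambda$. Therefore

$$\phi_{x,k}(z)=c^\top x+\max_uF(u). \tag{12}$$

**Approximation.** Write $\omega=(u,\mu)$ and $G(\omega):=(A^*\mu-h',-Au)$. Bounded degree gives $\|Au\|^2\le4\Delta\|u\|^2$. Thus $\eta G$ is $1$-Lipschitz for $\eta:=1/(2\sqrt\Delta)$. Starting from $\omega_0=0$, set

$$v_s:=\operatorname{Proj}(\omega_s-\eta G(\omega_s)),\qquad\omega_{s+1}:=\operatorname{Proj}(\omega_s-\eta G(v_s)),$$

where the projection is onto the product of the sets above. For any feasible $\omega$, the two projection inequalities and the Lipschitz bound give

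$$
\begin{aligned}
2\eta\langle G(v_s),\omega_{s+1}-\omega\rangle&\le\|\omega_s-\omega\|^2-\|\omega_{s+1}-\omega\|^2-\|\omega_s-\omega_{s+1}\|^2,\\
2\eta\langle G(\omega_s),v_s-\omega_{s+1}\rangle&\le\|\omega_s-\omega_{s+1}\|^2-\|v_s-\omega_{s+1}\|^2-\|\omega_s-v_s\|^2,\\
2\eta\langle G(v_s)-G(\omega_s),v_s-\omega_{s+1}\rangle&\le\|\omega_s-v_s\|^2+\|v_s-\omega_{s+1}\|^2 .
\end{aligned}
$$

Their sum is $2\eta\langle G(v_s),v_s-\omega\rangle\le\|\omega_s-\omega\|^2-\|\omega_{s+1}-\omega\|^2$. If $v_s=(u^s,\mu^s)$, the inner product equals $\mathcal L(u,\mu^s)-\mathcal L(u^s,\mu)$. Let $(\bar u,\bar\mu)$ be the average of $v_0,\dots,v_{T-1}$. Telescoping yields

$$\mathcal L(u,\bar\mu)-\mathcal L(\bar u,\mu)\le\frac{\|\omega\|^2}{2\eta T}\le\frac{\sqrt\Delta\,(1+4\Delta)LN}T .$$

Choose $u$ to maximize $F$ and $\mu$ to minimize $\mathcal L(\bar u,\cdot)$. By (12),

$$0\le\phi_{x,k}(z)-c^\top x-F(\bar u)\le CN/T. \tag{13}$$

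**Locality.** Assign $u_i$ and all $\mu_{ij}$ to store $i$. The projection acts separately at each store. The component of $G$ at $i$ uses only $h'_i$ and the variables at $i$ and its neighbors. By induction, $\bar u_i$ depends only on those $h_j$ with $j$ within graph distance $2T$ of $i$. Now $c^\top x+F(\bar u)=\sum_i\psi^i$, where

$$\psi^i:=c_ix_i+\langle h_i',\bar u_i\rangle-2\sum_{j:(i,j)\in E(V)}\int_0^L\big((A\bar u)_{ij}(t)\big)_+dt .$$

Each $\psi^i$ is bounded by a constant and involves at most $(\Delta+1)^{2T+1}$ coordinates of $x$.

Take $T:=\lfloor\log n/(6\log(\Delta+1))\rfloor$. If $T=0$, then $n$ is bounded in terms of $\Delta$ and (5) follows from $\Gamma_n\le4LN$. Otherwise $(\Delta+1)^{2T+1}\le\sqrt n$, and Lemma 3 with (13) gives

$$\Gamma_n\le CN\Big(\frac1T+\frac{\sqrt{\log n}}{n^{1/4}}+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

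*Proof.* By (11), $\phi^U$ is additive over sets with no service edge between them. Also, deleting one store changes it by at most $4L(1+\Delta)$.

Apply Assumption 2 to $V$, and then recursively to every nonempty $U_1$ and $U_2$. For each set $U$ in the resulting tree, put $\psi^U:=\phi^U-\phi^{U_1}-\phi^{U_2}$. Then

$$\phi^V=\sum_U\psi^U,\qquad|\psi^U|\le C|U|^{1-1/D},$$

and $\psi^U$ involves only the $|U|$ coordinates of $x$ in $U$.

Let $m_j:=(3/2)^j$. Among the sets with size in $[m_j,m_{j+1})$, none descends from another. They are therefore disjoint, and there are at most $N/m_j$ of them. The sum in Lemma 3 is at most

$$CN\sum_{j\ge0}m_j^{-1/D}\min\Big\{1,\sqrt{m_j\log n/n}\Big\}.$$

The terms with $m_j>n/\log n$ decrease geometrically and sum to $O((\log n/n)^{1/D})$. If $D>2$, the remaining terms increase geometrically and obey the same bound. If $D=2$, there are $O(\log n)$ remaining terms, each equal to $\sqrt{\log n/n}$. Lemmas 3 and 1 give (6). ∎

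**Remark 1.** This proof does not use convexity. It applies to any Lipschitz loss obtained by optimizing a sum of bounded vertex and edge terms over local recourse variables, including integer ones.

### A.4 Proof of Theorem 3

We first reduce the theorem to the construction of certain families of trees. We then give one construction for each part.

#### A.4.1 A reduction

**Circuits.** Consider a Boolean circuit with inputs $\xi_1,\dots,\xi_K$, where $K\ge2n$. Its *variables* are its inputs and gates. Inserting copy gates increases the size by a constant factor and ensures that each gate reads one or two distinct variables and each variable feeds at most two gates.

For each gate and each assignment to the variables it reads, form the clause saying that either this assignment fails or the gate has the correct value. Every clause has two or three literals, and every variable occurs in at most $12$ clauses. Greedy coloring splits the clauses into $34$ classes, each consisting of clauses with disjoint variables.

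**Networks.** Let $H$ be a graph in which some edges, called *terminals*, are labeled bijectively by the literals $v,\bar v$ of the circuit. Place a store at every vertex and every edge of $H$. Stores other than terminals are *ordinary*. Transport between an edge and either endpoint costs $1$, and all other transport costs exceed $4/3$. Every emergency cost is $4/3$.

For $\sigma\in\{0,1\}^K$, let $x^\sigma$ stock each terminal with the truth value of its literal on input $\sigma$. Let $x^\circ$ stock each terminal with $1/2$. Both stock one unit at every ordinary store.

**Patterns.** A *pattern* is a family of vertex-disjoint trees in $H$ that use no terminal edge. We call these trees *customers*. A customer *touches* a terminal if it contains one of its endpoints. The demand vector of a pattern equals $2$ at tree vertices, $0$ at tree edges and terminals, and $1$ elsewhere.

The *shortage* of a pattern is the least unmet demand when every customer needs one unit and every terminal divides its stock among the customers touching it. It is convex and nonincreasing in the stock. If all ordinary stocks equal $1$, then

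$$\text{recourse cost}=\text{number of tree vertices}+\tfrac13\,\text{shortage}. \tag{14}$$

To see this, note that by the triangle inequality goods may be sent directly from surplus to deficit. Only links of cost $1$ beat an emergency order. A tree with $m$ vertices has $m$ units of deficit and $m-1$ units of surplus, and this surplus is useful only within the tree. The tree therefore needs one unit from terminals or emergency orders. One unit at any vertex suffices: root the tree there and let each edge serve its child. By convexity, one unit split among several vertices also suffices. This proves (14).

**Lemma 4.** *Suppose $H$ admits the following patterns.*

1. *A pair pattern, with one customer for each variable $v$, touching exactly $v$ and $\bar v$.*
2. *At most $\sqrt n$ clause patterns, which together represent all clauses. Each customer touches exactly the literals of one clause, and the clauses in one pattern have disjoint variables.*
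3. *For each $i\le K$, a probe pattern. It has one customer touching only $\xi_i$, and test customers touching no input literal. The test customers have no shortage at $x^\circ$, no shortage at $x^\sigma$ if $\sigma_i=1$, and shortage at least $R$ at $x^\sigma$ if $\sigma_i=0$.*

*Let the network have $N_0$ stores, and add $N_0$ further stores at distance at least $2$ from all others. For large $n$ there are costs with $L=2$ and a source distribution such that, with probability at least $0.99$, the conclusions of Theorem 3 hold with $\theta_nN$ replaced by $\min\{R/600-1,\ N/3\}$.*

*Proof.* We first treat the original $N_0$ stores. Put $\rho:=1/100$. Ordinary stores have purchase cost $1/2$. Terminals have purchase cost $\rho/10$, with a surcharge of $1/(3K)$ at each positive input literal $\xi_i$.

Under $P^*$, the pair pattern, a uniform clause pattern and a uniform probe each occur with probability $\rho$. Otherwise the empty pattern occurs. With probability at least $1-2e^{-n\rho^2/2}-\sqrt n\,e^{-\rho\sqrt n}$, the following all hold:

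- The empty pattern has frequency at least $0.96$.
- The pair pattern has frequency at least $\rho/2$.
- Every clause pattern is observed.

Work on this event, and let $\hat\sigma_i$ indicate whether probe $i$ was observed.

**Ordinary stocks equal one.** Given $x$, let $a:=\sum(1-x_i)_+$ and $b:=\sum(x_i-1)_+$, with sums over ordinary stores. Reset these stocks to $1$. Purchases fall by $(b-a)/2$. Recourse falls by at least $a$ in the empty pattern and rises by at most $4b/3$ in any other. The empirical loss thus falls by at least

$$(b-a)/2+0.96\,a-0.04\cdot\tfrac43\,b,$$

which is positive unless $a=b=0$.

**ERM evaluates the circuit.** By (14), the empirical loss is now at least a constant plus

$$
\begin{aligned}
&\sum_v\Big[\frac\rho{10}(x_v+x_{\bar v})+\frac\rho6(1-x_v-x_{\bar v})_+\Big]+\sum_i\Big[\frac{x_{\xi_i}}{3K}+\frac{\hat\sigma_i}{3n}(1-x_{\xi_i})_+\Big]\\
&\qquad+\frac1{3n}\sum_{\text{clauses }\mathcal C}\Big(1-\sum_{e\in\mathcal C}x_e\Big)_+ .
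\end{aligned}
$$

Equality holds at $x^{\hat\sigma}$, where no observed pattern has a shortage. The individual terms are minimized exactly when $x_v+x_{\bar v}=1$, when $x_{\xi_i}=\hat\sigma_i$, and when every clause sum is at least $1$. The vector $x^{\hat\sigma}$ meets all these conditions.

It is the only vector that does. If the variables read by a gate have their correct Boolean values, the corresponding clause forces the correct output literal to equal $1$. Induction over gates shows that $x^{\hat\sigma}$ is the unique ERM solution.

At least half of the probes are unobserved. In contrast, $x^\circ$ has shortage $1/2$ on each probe and none on other patterns. Hence the excess risk of $x^{\hat\sigma}$ under $P^*$ is at least

$$\frac{\rho R}6-\frac16-\frac\rho6\ \ge\ \mathcal E:=\frac R{600}-1 .$$

**The robust models.** Give the added stores purchase cost $1$, emergency cost $2$ and source demand $0$. The loss splits between the original network and the added stores. The envelope of an added store is $x_i+2(2-k-x_i)_+$. Its unique minimizer is $x_i=2-k$, with value $2-k$.

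The envelope of the original network is at least its loss, with equality for $k\ge4/3$. Consequently

$$\min_x\hat\Phi(x,k)\ge\hat J+N_0(2-k). \tag{15}$$

For $k\ge4/3$, equality holds, and the unique minimizer $\hat x^k$ consists of $x^{\hat\sigma}$ and the added stocks $2-k$.

If $r<N_0$, then (9) and (15) show that DRO selects $k=2$ and $\hat x^2$. We have $\Phi(\hat x^2,k)\ge J^*+\mathcal E+2N_0(2-k)$ for all $k$, while $\Lambda_r\le2r$. Thus (10) gives $S_{\rm DRO}(r)\ge\mathcal E$. This includes ERM.

If $\epsilon\le2N_0/3$, then RS selects $k=2-\epsilon/N_0\ge4/3$ and $\hat x^k$. Since $\Phi(\hat x^k,k)\ge J^*+\mathcal E+\epsilon$, we get $S_{\rm RS}(\epsilon)\ge\mathcal E$.

Finally, every DRO solution minimizes $\hat\Phi(\cdot,k)$ for some $k\in[0,2]$. So does every RS solution with positive fragility, since otherwise $k$ could be reduced by continuity. If $k\ge4/3$, the excess risk under $P^*$ is at least $\mathcal E$. If $k<4/3$, the added stores alone waste at least $2N_0/3=N/3$. ∎

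#### A.4.2 Part (a)

*Proof.* Let $K=2^m$ be the least power of two with $K\ge2n$, and index the inputs by $\mathbb F_2^m$. Let $w$ range over $\mathbb F_2^K$, with coordinates indexed by $\mathbb F_2^m$ and unit vectors $\mathbf e_v$. The circuit has the $W:=K2^K$ outputs

$$Y(w,u):=\sum_{v\in\mathbb F_2^m}w_v\,\sigma_{u+v}\pmod 2,\qquad u\in\mathbb F_2^m .$$

For fixed $u$, each output with $w\ne0$ is the sum of an earlier output and one input. The circuit therefore has $O(W)$ variables.

Build $H$ from disjoint terminal edges, and call one endpoint of each its *port*. For each variable and each clause, add a vertex adjacent to the ports of its literals. The resulting stars give the pair pattern and $34$ clause patterns.

Name the port of the positive literal $Y(w,u)$ by $(w,u,0)$. For $1\le j\le m$, add vertices $(w,u,j)$, and join $(w,u,j-1)$ to both $(w,u,j)$ and $(w,u+e_j,j)$. In the last layer, join $(w,v,m)$ to $(w+\mathbf e_v,v,m)$.

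The graph has degree at most $16$ and size $O(Wm)$. Let transport costs be distances in the subdivision of $H$, truncated at $2$.

For probe $i\in\mathbb F_2^m$, start at every $(w,u,0)$ and add $i_je_j$ to the second coordinate at step $j$. These paths are disjoint and end at $(w,u+i,m)$. The edges of the last layer join them into $W/2$ test customers. Each touches exactly two terminals, $Y(w,u)$ and $Y(w+\mathbf e_{u+i},u)$, whose values sum to $\sigma_i$ modulo $2$. Add the port of $\xi_i$ as a one-vertex customer.

Every test customer receives one unit at $x^\circ$, and also at $x^\sigma$ when $\sigma_i=1$. When $\sigma_i=0$, its two terminals have equal values. The linear form $Y(\cdot,u)$ vanishes on at least half of its arguments, so at least $W/4$ customers receive nothing.

Lemma 4 applies with $R=W/4$ and $N=O(W\log n)$. ∎

#### A.4.3 Part (b)

*Proof.* Fix an integer $t>\max\{6,5/\gamma\}$. Implied constants may depend on $t$ and $D$.

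**The circuit.** For a large prime $p$, let $I:=\{0,\dots,\lfloor p/t\rfloor-1\}\subset\mathbb F_p$. One *bank* of the circuit has inputs indexed by $I^t$. On input $\sigma$, let $f$ be the polynomial on $\mathbb F_p^t$ with individual degrees below $|I|$ such that $f(i)=1-\sigma_i$ on $I^t$. Its total degree is at most $p-2$, so its values sum to zero along every line.

The outputs of the bank are the distinct variables

$$Y(w,a,b):=\mathbf 1[f(w)=b],\qquad w\in\mathbb F_p^t,\quad a,b\in\mathbb F_p .$$

Interpolating one coordinate at a time computes all values of $f$ in $O(p^{t+1})$ field operations. For large $p$, a bank therefore has at most $p^{t+3}$ variables.

Let $s$ be the least even integer with $s^{D-1}\ge4p^{t+3}$. Use $s$ banks, so that $K=s|I|^t$, and choose the least prime $p$ for which $K\ge2n$. By Bertrand's postulate,

$$n\asymp sp^t,\qquad s^{D-1}\asymp p^{t+3},\qquad s^D\asymp np^3 . \tag{16}$$

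**The grid.** Let $H$ be the grid $\{0,\dots,2s-1\}^{D-1}\times\{0,\dots,Cs\}$, where the last coordinate is the height and $C$ is a sufficiently large integer. Scale it by $2$ and put edge stores at midpoints. All stores then lie in $\mathbb Z^D$. An edge and its endpoint are at distance $1$, and all other distances are at least $\sqrt2>4/3$. Below we use the unscaled coordinates.

For $u\in\mathcal U:=\{0,\dots,s-1\}^{D-1}$, *column $u$* is the vertical line over $2u$. For bank $\beta\in\{0,\dots,s-1\}$ and each $u$ with $u_1$ even, reserve the edge from $(2u+e_1,2\beta)$ to $(2u+e_1,2\beta+1)$. Assign its lower end to column $u$ and its upper end to column $u+e_1$. Each end is adjacent to its column, and different ends in one bank have different columns.

Put the two literals of each variable on the reserved edges at $u$ and $u+e_2$, with $u_2$ even. There are $s^{D-1}/4$ such slots per bank, which suffices. Unused edges remain ordinary. The paths of length two between the lower ends of paired literals form the pair pattern.

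**Routing.** We claim that any disjoint nonempty sets of terminal ends in one bank can be realized by a pattern whose customers contain exactly those sets of ends.

Choose a permutation of $\mathcal U$ that makes the columns of each set consecutive along a Hamiltonian path of the grid $\mathcal U$. By Alon et al. [1994], every permutation of this grid is a product of $O(s)$ rounds of swaps of disjoint adjacent pairs.

Run a wire up each column to height $2s$, and then implement each round in two layers. To swap $u$ and $u+e$, choose another horizontal coordinate direction $e'$, which exists because $D\ge3$.

- The first wire visits $2u$, $2u+e'$, $2u+e+e'$ and $2u+2e+e'$. It rises one layer and moves to $2u+2e$.
- The second wire moves from $2u+2e$ to $2u+e$. It rises one layer and moves to $2u$.

Both then rise again, and unswapped wires go straight up. The two routes are disjoint and stay over the cells $2u+\{0,1\}^{D-1}$ and $2(u+e)+\{0,1\}^{D-1}$. Different swaps therefore do not meet.

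In a final layer, join the consecutive wires of each set along the Hamiltonian path. Attach each required terminal end to its column, and discard unused wires. This proves the claim.

The claim gives $34s$ clause patterns. By (16), $p=O(n^{1/t})$ and $s=O(n^{1/3+1/t})$, so $34s\le\sqrt n$ for large $n$.

**Probes.** Fix a bank and $i\in I^t$. There are at least $p^{t-1}$ lines through $i$, and they are disjoint away from $i$. For each line, list its other points as $w_1,\dots,w_q$, where $q=p-1$.

Form nodes $(j,a)$ for $0\le j\le q$ and $a\in\mathbb F_p$. Regard the terminal $Y(w_j,a,b)$ as an edge with lower end at node $(j-1,a)$ and upper end at node $(j,a+b)$. Each node is thereby a set of terminal ends, and these sets are disjoint over all lines.

Call $(0,0)$ and the nodes $(q,a)$ with $a\ne0$ *free*. Use the routing claim to make every other node a test customer, and to add one customer at $\xi_i$.

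For a word $(b_1,\dots,b_q)$, suppose that exactly the terminals $Y(w_j,a,b_j)$ of this line carry one unit. They form $p$ disjoint paths, from $(0,a)$ to $(q,a+\sum_jb_j)$, each with $q$ edges and $q+1$ nodes.

- If $\sum_jb_j=0$, each path has exactly one free end, and there is no shortage.
- If $\sum_jb_j\ne0$, the path ending at $(q,0)$ has no free node, and the shortage is at least $1$.

At $x^\sigma$ we have $\sum_jb_j=\sum_jf(w_j)=-f(i)=\sigma_i-1$. The total test shortage is thus zero if $\sigma_i=1$ and at least $R:=p^{t-1}$ if $\sigma_i=0$.

Averaging over all words with zero sum stocks each terminal of the line with $1/p\le1/2$. By convexity and monotonicity, $x^\circ$ has no test shortage.

**Conclusion.** Apply Lemma 4, placing the added stores at distant lattice points. By (16),

$$N\asymp s^D=O(n^{1+3/t}),\qquad\frac RN\asymp\frac1{sp^4}=\Omega(n^{-1/D}p^{-5})=\Omega(n^{-1/D-5/t}).$$

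Since $5/t<\gamma$, part (b) follows. ∎

### A.5 Proof of Theorem 4

We use probabilistically checkable proofs of proximity in the following form.

**Proposition 1 (Ben-Sasson et al. [2006], Dinur [2007]).** *For every $\delta'>0$ there are constants $q$ and $\alpha'>0$ with the following property. Every Boolean circuit can be converted into polynomially many constraints, each involving at most $q$ of its inputs and auxiliary Boolean variables. An accepted input extends to an assignment satisfying all constraints. If an input is at relative Hamming distance at least $\delta'$ from all accepted inputs, every extension violates at least an $\alpha'$ fraction of the constraints.*

*Proof of Theorem 4.* Put $K:=2n$.

**A sparse constraint system.** Take a binary linear code of constant rate and relative distance, and append to each word its complement. This gives a map $E:\{0,1\}^K\to\{0,1\}^m$ with $m=O(K)$. Its words are at distance $\Omega(m)$ from one another and from the two constant words.

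Apply Proposition 1, with a sufficiently small constant $\delta'$, to a polynomial-size circuit accepting exactly the pairs $(E(\sigma),E(\mathbf e_i))$ with $\sigma_i=0$. Then modify the system in three steps.

1. Repeat all constraints until their number $M_0$ exceeds both $m$ and the size of a circuit for $E$.
2. Tie each of the $2m$ inputs to $\lceil M_0/m\rceil$ new *external* variables by equality constraints. Call the external variables of the two halves $a$ and $b$, and write $a(\sigma)$ and $b(i)$ for the replicated codewords.
3. Replace every other variable by one copy per occurrence. Impose equalities between its copies along a bounded-degree graph with edge expansion at least $1$ [Papadimitriou and Yannakakis, 1991]. Call these copies $\omega$.

The last step does not reduce the minimum number of violations, since resetting the copies to their majority value never increases it. There are now $M=\Theta(M_0)$ constraints. Every variable occurs in boundedly many, and every external variable occurs in exactly one. For an absolute constant $\alpha\in(0,1)$:

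- (i) If $\sigma_i=0$, some $\omega$ satisfies all constraints with $(a(\sigma),b(i))$.
- (ii) If $a=a(\sigma)$ with $\sigma_i=1$, or if $a$ is a constant Boolean vector, every $\omega$ violates at least $\alpha M$ constraints with $(a,b(i))$.

For (ii), the word represented by the external variables is $2\delta'$-far from all accepted inputs. So either a $\delta'$ fraction of the ties in step 2 fail, or the inputs are $\delta'$-far and Proposition 1 applies.

**The loss.** The decision $x$ has one coordinate for each variable of an $O(M)$-size circuit computing $a(\sigma)$ from inputs $\xi_1,\dots,\xi_K$. Take this circuit in the form used in A.4.1, and read a negative literal as $1-x_v$. Let $x^\sigma$ be its evaluation on $\sigma$, and let $x^\circ\equiv1/2$.

The data vector $z$ consists of $\omega$, one switch $s_e$ per constraint, $Q$ copies of each coordinate of $b$, and two further blocks $\zeta\in[0,1]^K$ and $\chi\in[0,1]^M$. Let $C_1\ge1$ be a constant such that $(s,\omega)$ has at most $C_1M$ coordinates. Set

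$$k_0:=\frac1{2C_1},\qquad Q:=\Big\lceil\frac4{\alpha k_0}\Big\rceil .$$

A tie to a coordinate of $b$ counts as satisfied only if all $Q$ copies satisfy it.

Let $\mathrm{viol}_e$ indicate that constraint $e$ is violated, with $a$ read from $x$. Fix a bounded-degree graph on the constraints with edge expansion at least $1$. At Boolean points define

$$g(x,z):=\sum_es_e\Big(1-\frac2\alpha\,\mathrm{viol}_e\Big)-\frac2\alpha\sum_{e\sim e'}|s_e-s_{e'}| .$$

Extend each signed summand to the cube by the convex envelope of its values at the vertices. The loss is

$$\ell:=g+\sum_{\text{clauses}}\Big(1-\sum\text{literals}\Big)_++\frac{k_0}2\sum_i\Big[(\zeta_i-x_{\xi_i})_++\frac{x_{\xi_i}}K\Big]+k_0\sum_j\chi_j .$$

After padding $x$ and $z$ to a common dimension $N=\Theta(M)$, it is $C$-sparse.

Let $P^*$ be uniform on $z^1,\dots,z^K$, where $z^i$ has $b=b(i)$, $\zeta=\mathbf e_i$ and all other coordinates zero. Every summand of $g$ vanishes on the face $s=0$, so $g(x,z^i)=0$ for all $x$.

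Let $\hat\sigma$ indicate the observed indices. Since $1/K<1/n$, the gate induction in Lemma 4 shows that $x^{\hat\sigma}$ is the unique ERM solution. Source losses are nonnegative, and both $x^{\hat\sigma}$ and $x^\circ$ have source risk at most $1$. In particular $S_{\rm ERM}\le1$.

**Observed scenarios appear robust.** Suppose $x$ is Boolean and (ii) applies to $(a,b(i))$. Consider a Boolean $z'$, and let $\mathcal S$ be its set of active switches.

If $|\mathcal S|\le(1-\alpha/2)M$, at least $\alpha|\mathcal S|/2$ edges leave $\mathcal S$, so $g(x,z')\le0$.

Otherwise, let $\nu$ count the coordinates of $b$ for which all $Q$ copies differ from $b(i)$. By (ii), the set $\mathcal S$ contains at least $\alpha M/2-\nu$ violated constraints. Hence $g(x,z')\le2\nu/\alpha$, while $\|z'-z^i\|_1\ge Q\nu$. In both cases

$$g(x,z')\le\frac{k_0}2\|z'-z^i\|_1 .$$

The left side is convex in $z'$ and the right side is affine on the cube, so the inequality extends to all $z'$. By convexity in $x$ it also holds at $x^\circ$, the midpoint of the two constant vectors.

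The envelope splits over $\zeta$, $\chi$ and the remaining coordinates. Therefore

$$\phi_{x,k}(z^i)\ge\ell(x,z^i)+M(k_0-k)_+\qquad\text{for all }x,k. \tag{17}$$

For $k\ge k_0/2$, equality holds at $x^\circ$ for every $i$, and at $x^{\hat\sigma}$ for every observed $i$.

By (9) and (17), $x^{\hat\sigma}$ is the unique DRO solution for $r\le M/2$. It is also the unique RS solution for $\epsilon\le k_0M/2$, with $k_{\tau_\epsilon}=k_0-\epsilon/M$. Evaluating $x^\circ$ at $k=k_0$ gives $J^*+\Lambda_r\le1+k_0r$.

**Unobserved scenarios are fragile.** Unobserved indices have probability at least $1/2$. For each of them, (i) lets us activate all switches and choose a satisfying $\omega$. This raises $\ell(x^{\hat\sigma},\cdot)$ by $M$ at transport distance at most $C_1M$.

Moving probability $r/(C_1M)\le1/2$ in this way stays within $B(P^*,r)$ and raises the expected loss by $2k_0r$. Thus $S_{\rm DRO}(r)\ge k_0r-1$.

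The same perturbations, together with those of $\chi$, give

$$\Phi(x^{\hat\sigma},k_{\tau_\epsilon})\ge J^*+\epsilon+\tfrac12(M-k_0C_1M).$$

By (10), $S_{\rm RS}(\epsilon)\ge M/4$. Since $N=\Theta(M)$, the theorem follows. ∎
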